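# Securing Collaborative Classification against Unlimited Poisoning at the Price of One Label per Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu et al. use client reputation so that a crowdsourced classifier can absorb new labels quickly while resisting poisoning. We prove a worst-case guarantee of this kind for linear classifiers with margin $\gamma$. Our deterministic polynomial-time algorithm makes $\tilde O(1/\gamma^2+f/\gamma)$ mistakes in total on honest clients, where $f$ is the number of malicious identities. Each of these may submit any number of fabricated examples. Up to logarithms, this is the Perceptron's bound for $f$ poisoned *examples*. The best earlier efficient bound that we know of is $O((f+1)/\gamma^2)$. The algorithm needs no trusted data, honest majority or distributional assumption. It follows that $\tilde O(1/\gamma)$ examples per client suffice against a constant fraction of attackers, the square root of what a client needs alone. A low-degree lower bound gives evidence that the price per attacker cannot be reduced below $\gamma^{-2/3+o(1)}$ while keeping the first term.

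## I. Introduction

A classifier for sensitive web pages becomes stale when a new topic appears. Chu et al. [1] keep one current with labels supplied by its users, and point out the difficulty in doing so. The first honest user to report a new topic looks like an attacker, so defences that suppress outliers also delay learning. Their answer is to keep a reputation for each client.

Their experiments support this answer. Their theorem, however, concerns a fixed strongly convex objective. Like other results on robust aggregation, it has an error term of order $p/\sqrt q$, where $p$ is the fraction of attackers and $q$ is the number of examples per client. This leaves the motivating question open: *when new content arrives arbitrarily, how many mistakes can one malicious identity inflict on the honest users?*

**Our Contributions:** We study this question for large-margin linear classification, a standard model for text. Write $R=1/\gamma$. Learning from scratch costs $R^2$ mistakes. Existing efficient guarantees allow each attacker to add that entire cost again. We reduce the cost per attacker to $\tilde O(R)$, where $\tilde O$ hides only powers of $\log R$.

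**Our findings:**

- With $h$ honest clients and $f$ attackers, the honest clients suffer $\tilde O(R^2+R\min\{f,\sqrt{hf}\})$ mistakes, however long the system runs. Noisy honest labels add only a constant multiple of their hinge loss (Theorem 1).
- With $n$ clients, separable stochastic data and $p\le1/2$, the error is $\tilde O(R^2/(nq)+pR/q)$. The clients' distributions may differ arbitrarily (Corollary 1).
- A mistake bound of $\tilde O(R^2+fR^{2/3-\epsilon})$ would solve a testing problem on which all low-degree polynomials fail (Theorem 2). We do not close the gap between the exponents $2/3$ and $1$.

Section II gives background, and Section III presents the method and its guarantees. Section IV compares it with alternatives and gives the lower bound. Section V concludes. Proofs are in the Appendix.

## II. Background

### A. A Classifier that Trusts Every Report

Let all examples have norm at most $1$. Suppose a vector $w$ with $\|w\|\le R$ has total hinge loss $L=\sum_t(1-y_t\langle w,x_t\rangle)_+$. After $k$ mistakes, the Perceptron's weight vector has norm at most $\sqrt k$ and inner product at least $k-L$ with $w$. Hence $k-L\le R\sqrt k$, which gives

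$$k\le 2L+R^2. \tag{1}$$

One poisoned example adds at most $R+1$ to $L$. Thus $f$ poisoned examples cost $O(fR)$ mistakes.

### B. Challenges in Learning from Untrusted Clients

**From examples to identities:** A malicious client can send many examples, each individually plausible. Limiting how many it may send also limits an honest client that has found a new topic. Checking it for self-consistency helps little, since any labelling of $R^2$ orthonormal examples has margin $1/R$.

**From global to personal predictions:** Let two clients report $(x,+1)$ and $(x,-1)$ respectively, with a fair coin choosing who arrives in each of $T$ rounds. Any prediction that ignores the current identity errs half the time. One client therefore suffers at least $T/4$ expected mistakes, and it could be the honest one. Worst-case guarantees thus require predictions that depend on the client. For identically distributed honest data we also obtain a single global classifier.

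### C. Related Work

**Robust aggregation:** Yin et al. [2] show that the term $p/\sqrt q$ is unavoidable for estimating a mean. Karimireddy et al. [3] and Kane et al. [4] use client histories to improve aggregation over time. Konstantinov et al. [5] obtain a classification bound whose attack term, for our class, is of order $pR/\sqrt q$. For constant $p$, this is useful only when each client could learn alone.

**Robust collaboration:** The closest work is Christiano's [9], whose online model we adopt. Building on specialists [8], he protects every set of honest users at a running time polynomial in the number of experts. For halfspaces that number is exponential, and he leaves efficient online convex optimisation open. His regret bound would not give our result even if it were efficient. The hinge loss has range $\Theta(R)$, and regret $R\sqrt{nT}$ yields only $O(nR^2)$ mistakes. Qiao [6] and Jain and Orlitsky [7] give strong statistical guarantees, without efficient algorithms for halfspaces. The multitask Perceptron [10] is efficient, but pays $O(R^2)$ per attacker.

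**Malicious noise:** For individually poisoned examples, efficient algorithms reach error $\epsilon$ at noise rate $\Omega(\epsilon/R)$ [11], and at rate $\Omega(\epsilon\sqrt{\log R}/R)$ [12]. Kernel methods cannot improve the corresponding approximation ratio beyond logarithmic factors [13]. Constant ratios are hard under an assumption on random XOR formulas [14]. Distributional assumptions allow more noise [15].

**Techniques we build on:** Shared subspaces and spectral bounds appear in multitask learning [16], [17]. Our subspace rule is a form of online PCA [18]. We use standard identities for online ridge regression [19], with a leverage cap as in [20]. Predicting against a supermartingale is the idea of defensive forecasting [21] and of the Burkholder method [22]. The matrix supermartingale is Tropp's [23], and halving suspect groups comes from group testing [25].

The new step combines a shared subspace with a separate regression for each small group of clients. Each group cancels the dominant directions using only its own examples, and the weights of those examples remain positive.

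## III. A Robust Method for Learning Fresh Labels

### A. Framework and Threat Model

In round $t$, a client $i_t$ presents $x_t\in\mathbb R^d$. The server predicts $\hat y_t\in\{\pm1\}$, and the client then reports $y_t\in\{\pm1\}$. An adversary with full knowledge of the algorithm and its state chooses the whole sequence. New identities may appear at any time, but existing ones cannot be impersonated.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $H$, $h$ | a set of identities regarded as honest, and its size |
| $f$ | the number of other identities that appear |
| $M_H$ | the number of rounds with $i_t\in H$ and $\hat y_t\ne y_t$ |
| $L_H(w)$ | $\sum_{t:i_t\in H}(1-y_t\langle w,x_t\rangle)_+$ |
| $R\ge2$ | the norm bound, the algorithm's only parameter |

We count real arithmetic operations, allowing square roots, exponentials and symmetric eigendecompositions, the last at cubic cost.

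### B. A Reputation Scheme for Unlimited Poisoning

The server stores only reports on which it erred. It stores them in *sessions*, and groups the sessions into *pools*. A pool has $m$ session slots. A session is *full* when it holds $Q$ reports, and then accepts no more. Set

$$\Lambda=\lceil16+5\ln R\rceil,\quad Q=64\Lambda^2m,\quad \tau=\frac1{8\Lambda},\quad \beta=4\Lambda,\quad \eta=\sqrt{\Lambda/Q}.$$

Every pool will have $m\le4R^2$. Consequently

$$\max\{6mQ,\;1+QR^2\}\le6144\Lambda^2R^4\le e^\Lambda. \tag{2}$$

The last inequality holds because $\Lambda-2\ln\Lambda\ge10+4\ln R$.

#### 1) Residual Scheme

Within one pool, index the stored reports in order of arrival. Let $j(t)\in\{1,\dots,m\}$ be the session of report $t$. Write $s\prec t$ if $s<t$ and $j(s)=j(t)$.

First we separate the directions that are frequent in the whole pool. Let $V_t$ be the span of the eigenvectors of $S_t=\sum_{s<t}r_sr_s^\top$ with eigenvalue greater than $Q$. Define

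$$z_t=\operatorname{proj}_{V_t}x_t,\qquad r_t=x_t-z_t.$$

Next we cancel $z_t$ using earlier reports of the same session. Put

$$A_t=R^{-2}I+\sum_{s\prec t}u_su_s^\top.$$

Let $a_t$ be the largest number in $(0,1]$ with $a_t^2z_t^\top A_t^{-1}z_t\le\tau$, and set

$$u_t=a_tz_t,\qquad c_{ts}=u_s^\top A_t^{-1}u_t\quad(s\prec t),\qquad \rho_t=a_tr_t-\sum_{s\prec t}c_{ts}a_sr_s. \tag{3}$$

None of these quantities depends on $y_t$.

#### 2) Prediction Rule

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define

$$X_t=\begin{pmatrix}0&\rho_te_{j(t)}^\top\\ e_{j(t)}\rho_t^\top&0\end{pmatrix},\qquad Y=\sum_t\Big(\eta y_tX_t-\frac{\eta^2}2X_t^2\Big),$$

$$D_s=\sum_{t\succ s}y_tc_{ts},\qquad W_s=\sum_{t\succ s}c_{ts}^2.$$

The pool's potential is

$$\Phi=\operatorname{tr}(e^Y-I)+\sum_s\Big(\cosh(\beta D_s)e^{-\beta^2W_s/2}-1\Big). \tag{4}$$

The first part shares information between sessions. The second prevents the cancellations in (3) from reversing the label of an old example.

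> **Algorithm 1: Prediction in a session**
> 1. Tentatively append the new example to the session and compute (3).
> 2. Evaluate $\Phi$ for both possible labels. Predict the label giving the larger value, choosing $+1$ in a tie.
> 3. Store the report if the prediction was wrong. Otherwise discard it.

#### 3) Reputation Model

A client's past mistakes determine its level and who shares its session. For $0\le\ell\le\ell^*=\lceil\log_2R\rceil$, pools at level $\ell$ use

$$m_\ell=2^\ell\big\lceil R\sqrt{6/\Lambda}\big\rceil\le4R^2,\qquad Q_\ell=64\Lambda^2m_\ell.$$

A new session takes the next unused slot at its level. A new pool is created when no such slot remains. Full sessions stay in their pools.

> **Algorithm 2: Assignment of clients**
> 1. Keep one *open* session at level $0$. It serves all identities not assigned elsewhere.
> 2. When a level-$0$ session fills, define a set $U$. For the open session, $U$ consists of the identities with a report stored in it, and a new open session is created. For any other session, $U$ consists of its members.
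> 3. If $|U|\ge2$, split $U$ as evenly as possible into two groups, each with a new level-$0$ session. If $|U|=1$, give that client a private level-$1$ session.
> 4. When a session at level $1\le\ell<\ell^*$ fills, give its owner a private session at level $\ell+1$.
> 5. When a level-$\ell^*$ session fills, serve its owner from then on with a new private Perceptron.

Each prediction involves at most one pool, which holds at most $mQ=\operatorname{poly}(R)$ reports. Apart from identity lookups, a round therefore takes $\operatorname{poly}(R,d)$ time.

### C. Theoretical Guarantees

**Assumption 1 (Bounded features).** Every example satisfies $\|x_t\|\le1$.

The server can enforce this by rejecting longer vectors.

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1, Algorithms 1 and 2 satisfy*

$$M_H\le C\Big[L_H(w)+R^2\ln^2R+R(\ln R)^{5/2}\min\{f,\sqrt{hf}\}\Big]$$

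*for every finite sequence of reports, every set $H$ of identities, and every $w$ with $\|w\|\le R$.*

For the statistical consequence we add a second assumption.

**Assumption 2 (Fresh samples).** The set $H$ is fixed. Each $i\in H$ makes $q$ reports, each drawn independently from a distribution $\mathcal D_i$ when that client is scheduled. The schedule and the attackers may depend on the entire past, but not on future samples.

**Corollary 1.** *Under Assumptions 1 and 2, choose $k$ uniformly from $\{1,\dots,q\}$, and let $\phi_i$ be the classifier offered to client $i$ at its $k$-th report. Let $\bar L(w)$ be the expected hinge loss of $w$, averaged over $H$. For every $\|w\|\le R$,*

$$\mathbb E\,\frac1h\sum_{i\in H}\operatorname{err}_{\mathcal D_i}(\phi_i)\le C\Big[\bar L(w)+\frac{R^2\ln^2R}{hq}+\frac{R(\ln R)^{5/2}}q\min\Big\{\frac fh,\sqrt{\frac fh}\Big\}\Big].$$

*If all $\mathcal D_i$ are equal and $p=f/(h+f)\le1/3$, the majority vote of all clients' classifiers has expected error at most four times this bound, whichever classifiers the attackers contribute.*

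**Remark 1 (Fresh labels).** Theorem 1 allows a topic to appear at any time and to be seen by a single client. It requires only that one vector of norm at most $R$ fit the old and new topics with small hinge loss.

**Remark 2 (A malicious majority).** For $f>h$, the damage grows only as $\sqrt f$. Up to logarithms, the bound stays below the cost $hR^2$ of learning separately until attackers outnumber honest clients by a factor $R^2$.

**Remark 3 (Scope).** All vectors computed from examples lie in their span, so the method also applies to kernels. Several categories can be handled with one copy per category. The server sees the examples, and we make no privacy claim.

## IV. Performance Evaluation

The evaluation is analytical.

### A. Comparison against Existing Methods

Table II assumes $L_H(w)=0$ and writes $n=h+f$.

**Table II: Honest mistakes added per attacker**

| Method | Running time | Cost per attacker |
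|---|---|---|
| Shared Perceptron | polynomial | unbounded |
| Multitask Perceptron [10] | polynomial | $O(R^2)$ |
| Specialists [8], [9] | exponential | $O(\log n)$ |
| Theorem 1 | polynomial | $\tilde O(R)$ |

The second row uses a shared vector plus one correction per client, after discarding clients whose own reports cannot be separated with margin $1/R$. The comparator then has squared norm at most $(1+4f)R^2$. The third row uses one specialist for each candidate classifier and each set of identities to ignore.

For separable stochastic data, a gradient error of $p/\sqrt q$ on a ball of radius $R$ gives the usual guarantee $pR/\sqrt q$. With constant $p$ and a small constant target error, this requires $q=\Omega(R^2)$ however many clients participate. Corollary 1 needs only $q=\tilde O(R)$ once $n\ge R$.

### B. Limits of Efficient Methods

Giving every example its own identity turns our model into learning with individually poisoned examples. An efficient bound $\operatorname{poly}(R)+fR^{1-\epsilon}$ would therefore improve the noise tolerance of [12] by a polynomial factor. We know of no such improvement.

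We also give direct evidence that the price must be polynomial in $R$. It uses the low-degree framework [26], a hidden-direction construction in the style of [27], and the passage from learning to testing used in [14].

**Theorem 2.** *Fix $0<c\le1/20$. As $d\to\infty$, there are a norm bound $R=\Theta(d^{3/4-c/2})$ and distributions $P_0,P_1$ on data sets of size $\operatorname{poly}(d)$ with these properties.*

*(a) Uniformly over polynomials $\pi$ of degree at most $d^c$ in the data,*

$$|\mathbb E_1\pi-\mathbb E_0\pi|\le o(1)\sqrt{\operatorname{Var}_0\pi}.$$

*(b) Suppose an online algorithm guarantees $M_H=O(R^{2+c}+fR^{2/3-7c})$ whenever $L_H(w)=0$ for some $\|w\|\le R$. Then one run of it distinguishes $P_0$ from $P_1$ with probability $1-o(1)$.*

Both statements are unconditional. Reading (a) as hardness for all efficient algorithms is a heuristic, which we do not prove.

## V. Conclusion

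A polynomial-time learner can accept fresh labels from unverified clients and still match, up to logarithms, the Perceptron's guarantee for one poisoned example per attacker. This holds for arbitrary content, noisy honest users and any number of attackers. Two questions remain: the exact exponent of the price per attacker, and whether the guarantee can be combined with privacy for the reports.

## Appendix

### A. Proofs

The four lemmas below hold for any one pool at any time. They make no assumption about who supplied its reports.

**Lemma 1.** *The spaces $V_t$ are nested and have dimension at most $m$. Moreover, $\sum_tr_tr_t^\top\preceq(Q+1)I$.*

**Lemma 2.** *Within each session:*

*(a) at most $Q/4$ reports have $a_t<1$;*

*(b) $W_s\le\tau$ for every $s$;*

*(c) $\sum_t\rho_t\rho_t^\top\preceq(1+\tau)\sum_tr_tr_t^\top$;*

*(d) $\big\|a_tx_t-\sum_{s\prec t}c_{ts}a_sx_s-\rho_t\big\|\le1/(8R)$ for every $t$.*

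**Lemma 3.** *Every stored report has $|D_s|\le1/2$. The matrix $B=\sum_ty_t\rho_te_{j(t)}^\top$ satisfies $\|B\|_{\rm op}\le2\sqrt{\Lambda Q}$.*

**Lemma 4.** *Take any $g$ full sessions of the pool and any $\|w\|\le R$. If $w$ has total hinge loss $L$ on their stored reports, then*

$$gQ\le12L+64R^2\Lambda.$$

#### 1) Proof of Lemma 1

Both $V_t$ and $V_t^\perp$ are invariant under $S_t$, and $r_t\in V_t^\perp$. Thus $S_{t+1}=S_t+r_tr_t^\top$ agrees with $S_t$ on $V_t$. On $V_t^\perp$ its norm is at most $Q+\|r_t\|^2\le Q+1$. This gives $V_t\subseteq V_{t+1}$ and, by induction, $S_{t+1}\preceq(Q+1)I$. Finally,

$$Q\dim V_t\le\operatorname{tr}S_t\le mQ.\qquad\square$$

#### 2) Proof of Lemma 2

All sums are within the session. Write $\lambda_t=u_t^\top A_t^{-1}u_t\le\tau$ and $A_t^+=A_t+u_tu_t^\top$.

*(a)* We have $\det A_t^+=(1+\lambda_t)\det A_t$. By Lemma 1, the matrix $\sum_tu_tu_t^\top$ has rank at most $m$. Its eigenvalues are at most $Q$. By (2),

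$$\sum_t\ln(1+\lambda_t)=\ln\det\Big(I+R^2\sum_tu_tu_t^\top\Big)\le m\ln(1+QR^2)\le m\Lambda.$$

If $a_t<1$, then $\lambda_t=\tau$ and $\ln(1+\lambda_t)\ge\tau/2$. There are therefore at most $2m\Lambda/\tau=Q/4$ such reports.

*(b)* The Sherman–Morrison formula gives

$$A_t^{-1}u_tu_t^\top A_t^{-1}=(1+\lambda_t)\big(A_t^{-1}-(A_t^+)^{-1}\big).$$

The differences on the right are positive semidefinite and telescope over $t\succ s$. Hence

$$W_s\le(1+\tau)u_s^\top(A_s^+)^{-1}u_s=(1+\tau)\frac{\lambda_s}{1+\lambda_s}\le\tau.$$

*(c)* Fix $v\in\mathbb R^d$ and put $b_s=a_s\langle v,r_s\rangle$. The function

$$E_t(\theta)=R^{-2}\|\theta\|^2+\sum_{s\prec t}(b_s-\langle\theta,u_s\rangle)^2$$

is minimised at $\theta_t=A_t^{-1}\sum_{s\prec t}b_su_s$. It equals $E_t(\theta_t)+(\theta-\theta_t)^\top A_t(\theta-\theta_t)$. By (3), $b_t-\langle\theta_t,u_t\rangle=\langle v,\rho_t\rangle$. Adding report $t$ therefore raises the minimum by

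$$\min_\zeta\big\{\zeta^\top A_t\zeta+(\langle v,\rho_t\rangle-\langle\zeta,u_t\rangle)^2\big\}=\frac{\langle v,\rho_t\rangle^2}{1+\lambda_t}.$$

The initial minimum is zero. The final minimum is at most the value at $\theta=0$, which is $\sum_tb_t^2\le\sum_t\langle v,r_t\rangle^2$. Summing the increments proves (c).

*(d)* We have $\sum_{s\prec t}c_{ts}u_s=(A_t-R^{-2}I)A_t^{-1}u_t$. Since $a_sx_s=u_s+a_sr_s$, the vector in (d) equals $R^{-2}A_t^{-1}u_t$. As $A_t^{-1}\preceq R^2I$, its squared norm is at most $\lambda_t/R^2\le1/(64R^2)$. $\square$

#### 3) Proof of Lemma 3

We first show that $\Phi$ never increases. Lieb's theorem [24] states that, for a symmetric matrix $\Gamma$, the map $Z\mapsto\operatorname{tr}\exp(\Gamma+\log Z)$ is concave on positive definite matrices.

For a new report with matrix $X$, apply this with $\Gamma=Y-\eta^2X^2/2$ and $Z=e^{\pm\eta X}$:

$$\frac12\sum_{y=\pm1}\operatorname{tr}e^{\Gamma+\eta yX}\le\operatorname{tr}e^{\Gamma+\log\cosh(\eta X)}\le\operatorname{tr}e^Y.$$

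The last step uses $\log\cosh(\eta X)\preceq\eta^2X^2/2$ and monotonicity of the trace exponential. For the scalar terms,

$$\frac12\sum_{y=\pm1}\cosh(\beta(D_s+yc_{ts}))=\cosh(\beta D_s)\cosh(\beta c_{ts})\le\cosh(\beta D_s)e^{\beta^2c_{ts}^2/2}.$$

The final factor is cancelled by the increase in $W_s$. The new report's own scalar term is zero.

Thus the average of the two candidate potentials is at most the current one. A report is stored only when its label gives the smaller candidate, or in a tie. Since $\Phi=0$ initially, $\Phi\le0$ always.

Suppose $N\le mQ$ reports are stored. The range of $Y$ lies in $\operatorname{span}\{\rho_t\}\oplus\mathbb R^m$, so $Y$ has at most $N+m$ nonzero eigenvalues $\nu$. From $\Phi\le0$ and (2),

$$\sum_{\nu\ne0}e^\nu+\sum_s\cosh(\beta D_s)e^{-\beta^2W_s/2}\le2N+m\le\tfrac12e^\Lambda. \tag{5}$$

All terms on the left are positive. Lemma 2(b) and $\cosh a\ge e^{|a|}/2$ give

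$$\beta|D_s|\le\Lambda+\beta^2\tau/2=2\Lambda,$$

so $|D_s|\le1/2$.

The matrix $\sum_tX_t^2$ is block diagonal. Its first block is $\sum_t\rho_t\rho_t^\top\preceq(1+\tau)(Q+1)I$, by Lemmas 1 and 2(c). Its second block is diagonal, with entries $\sum_{t:j(t)=j}\|\rho_t\|^2\le(1+\tau)Q$, by taking traces in Lemma 2(c). Hence $\sum_tX_t^2\preceq2QI$.

The largest eigenvalue of $\sum_ty_tX_t$ is $\|B\|_{\rm op}$. By (5),

$$\eta\|B\|_{\rm op}-\eta^2Q\le\lambda_{\max}(Y)\le\Lambda.$$

Substituting $\eta=\sqrt{\Lambda/Q}$ finishes the proof. $\square$

#### 4) Proof of Lemma 4

Sum over the reports of the chosen sessions, and put $\alpha_s=a_s(1-y_sD_s)$. Exchanging the order of summation gives

$$\sum_ty_t\Big(a_tx_t-\sum_{s\prec t}c_{ts}a_sx_s\Big)=\sum_s\alpha_sy_sx_s. \tag{6}$$

By Lemma 3, $a_s/2\le\alpha_s\le3/2$. By Lemma 2(a), $\sum_s\alpha_s\ge3gQ/8$. Each $y_s\langle w,x_s\rangle$ is at least $1$ minus its hinge loss. So the inner product of the right side of (6) with $w$ is at least

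$$\tfrac38gQ-\tfrac32L.$$

Let $\chi\in\{0,1\}^m$ indicate the chosen sessions. By Lemma 2(d), the left side of (6) is within distance $gQ/(8R)$ of $B\chi$. By Lemma 3, its inner product with $w$ is at most

$$2R\sqrt{\Lambda Qg}+\tfrac18gQ\le8R^2\Lambda+\tfrac14gQ.$$

Comparing the two bounds proves the lemma. $\square$

#### 5) Proof of Theorem 1

Assume $h\ge1$, and write $L=L_H(w)$ and $K=64R^2\Lambda$. The choice of $m_\ell$ gives

$$K/m_\ell\le2^{-\ell}Q_0/6,\qquad Q_{\ell^*}\ge R^2. \tag{7}$$

Call a session *clean* if all its stored reports come from $H$. Let $G_\ell$ be the number of reports in full clean sessions at level $\ell$, and let $L_\ell$ be their hinge loss. Then $\sum_\ell L_\ell\le L$. If $n_\ell$ sessions are created at level $\ell$, summing Lemma 4 over its pools gives

$$G_\ell\le12L_\ell+K\lceil n_\ell/m_\ell\rceil. \tag{8}$$

*Level zero.* An identity has stored reports in at most one open session. It leaves that session in a set of size at most $Q_0$, which is then repeatedly halved. It therefore has stored reports in at most $J=1+\lceil\log_2Q_0\rceil$ level-$0$ sessions.

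In particular, at most $fJ$ level-$0$ sessions are not clean. The number $F$ of full level-$0$ sessions satisfies $FQ_0\le G_0+fJQ_0$.

Each full session creates at most three new ones. Thus $n_0\le1+3F$ and $\lceil n_0/m_0\rceil\le1+3F/m_0$. By (7) and (8),

$$G_0\le12L+K+\tfrac12(G_0+fJQ_0),$$

so $G_0\le24L+2K+fJQ_0$.

Let $M_0$ count the mistakes on $H$ at level $0$. Every such mistake is stored, so $M_0\le(1+3F)Q_0$ and $M_0\le hJQ_0$. Consequently,

$$G_0\le M_0=O\big(L+K+Q_0+JQ_0\min\{h,f\}\big). \tag{9}$$

*Higher levels.* Let $h_\ell$ members of $H$ reach level $\ell\ge1$. Each came from a distinct full session containing only its own reports. Hence $h_\ell\le G_{\ell-1}/Q_{\ell-1}$. Also $n_\ell\le h_\ell+f$. By (7) and (8),

$$G_\ell\le12L_\ell+K+\tfrac1{12}G_{\ell-1}+\tfrac16\,2^{-\ell}fQ_0. \tag{10}$$

The mistakes on $H$ at level $\ell$ number at most $h_\ell Q_\ell\le2G_{\ell-1}$. At most $G_{\ell^*}/Q_{\ell^*}$ members of $H$ reach a private Perceptron. By (1) and (7), they make at most $2L+G_{\ell^*}$ further mistakes. Altogether,

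$$M_H\le M_0+2L+2\sum_{\ell\ge0}G_\ell, \tag{11}$$

where $G_\ell=0$ for $\ell>\ell^*$.

*Summation.* Fix an integer $j\ge0$. Sum (10) over $j<\ell\le\ell^*$ and move the repeated terms to the left:

$$\sum_{\ell>j}G_\ell=O\big(L+K\ell^*+G_j+2^{-j}fQ_0\big). \tag{12}$$

If $f\le h$, take $j=0$. If $f>h$, take $j=\lceil\frac12\log_2(f/h)\rceil$. Then $2^{-j}f\le\sqrt{hf}$, and $G_\ell\le hQ_\ell$ for $\ell\ge1$ gives

$$\sum_{\ell=1}^jG_\ell\le2^{j+1}hQ_0\le4Q_0\sqrt{hf}.$$

In both cases, (9), (11) and (12) yield

$$M_H=O\big(L+K\ell^*+Q_0+JQ_0\min\{f,\sqrt{hf}\}\big).$$

Finally, $K\ell^*=O(R^2\ln^2R)$, $Q_0=O(R(\ln R)^{3/2})$ and $J=O(\ln R)$. $\square$

#### 6) Proof of Corollary 1

The classifier offered to an honest client is determined before its sample is drawn. Its conditional probability of a mistake therefore equals its error under $\mathcal D_i$. The left side of the corollary is thus $\mathbb EM_H/(hq)$. Since $\mathbb EL_H(w)=hq\bar L(w)$, the first claim follows from Theorem 1.

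If the vote of $n=h+f$ classifiers is wrong or tied, at least $n/2-f$ honest classifiers are wrong. For $p\le1/3$, this is at least $h/4$. Markov's inequality gives the second claim. $\square$

#### 7) Proof of Theorem 2

*Construction.* Set

$$n=\lceil d^{1+5c}\rceil,\quad q=\lceil d^{1/2-5c}\rceil,\quad \delta=d^{-4c},\quad \mu=\sqrt{\delta/q},\quad \sigma=\frac\mu{\ln d},\quad R=\frac{4\sqrt d}\mu.$$

Each of $n$ clients holds $q$ examples $(y\xi,y)$. The signs $y$ are uniform and independent of everything else.

Under $P_0$, the vectors $\xi$ are independent $N(0,I_d)$. Under $P_1$, draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and make each client honest independently with probability $1/2$. Given these choices, the vectors $\xi$ are independent and standard Gaussian on $v^\perp$. Their components along $v$ are independently $N(\mu,\sigma^2)$ for honest clients and $N(-\mu,2-\sigma^2)$ for the others.

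*Proof of (b).* Present the examples in a fixed order, with features $x=y\xi/\max\{2\sqrt d,\|\xi\|\}$. Answer $P_1$ if some client suffers at most $q/4$ mistakes.

Under $P_0$, the labels are independent of the features, so each client's mistake count is $\operatorname{Bin}(q,1/2)$. The test errs with probability at most $ne^{-q/8}=o(1)$.

Under $P_1$, Gaussian and binomial tail bounds show that, with probability $1-o(1)$, all vectors have $\|\xi\|\le2\sqrt d$, all honest vectors have $\langle v,\xi\rangle\ge\mu/2$, and $h\ge n/3$. Then $L_H(Rv)=0$. Since $R^{2+c}=o(nq)$ and $R^{2/3-7c}=o(q)$, the assumed guarantee gives $M_H=o(nq)$. Some honest client therefore suffers at most $q/4$ mistakes.

*Proof of (a).* Averaging over the signs $y$ preserves both expectations and does not increase the variance or the degree in $\xi$. So it suffices to treat polynomials in the $\xi$'s. Let $\Delta=\lfloor d^c\rfloor$, and let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials. By Cauchy–Schwarz, it suffices to show

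$$\sum_{|\alpha|\le\Delta}(\mathbb E_1\mathsf h_\alpha)^2=1+o(1). \tag{13}$$

For a random vector $\Xi$, the Hermite generating function is

$$\mathbb E\,e^{\langle t,\Xi\rangle-\|t\|^2/2}=\sum_\alpha\mathbb E[\mathsf h_\alpha(\Xi)]\frac{t^\alpha}{\sqrt{\alpha!}}.$$

Give polynomials in $t$ the inner product in which the monomials $t^\alpha/\sqrt{\alpha!}$ are orthonormal. Conditional on $v$, one client's generating function is $\Psi(\langle t_1,v\rangle,\dots,\langle t_q,v\rangle)$, where

$$\Psi(s)=\cosh\Big(\mu\sum_{j=1}^qs_j-\frac{1-\sigma^2}2\sum_{j=1}^qs_j^2\Big).$$

Let $\kappa_k$ be the squared norm of the degree-$k$ part of $\Psi$, and put $\psi(z)=\sum_k\kappa_kz^k$. The inner product of $\langle t,v\rangle^k$ and $\langle t,v'\rangle^k$ is $k!\langle v,v'\rangle^k$. Since clients are independent given $v$, the left side of (13) equals

$$\mathbb E_{v,v'}\,[\psi^n]_{\le\Delta}(\langle v,v'\rangle). \tag{14}$$

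Here $v'$ is an independent copy of $v$, and the brackets denote truncation at degree $\Delta$.

Expanding $\Psi$ gives

$$\kappa_0=1,\qquad\kappa_1=0,\qquad\kappa_2=\delta^2/2,\qquad\kappa_3\le\tfrac14\mu^2(2q^2+4q)\le\delta q.$$

For higher degrees, write $e^{\mu s+s^2/2}=\sum_k\omega_ks^k$. The coefficients of $\Psi$ are dominated in absolute value by those of $\prod_je^{\mu s_j+s_j^2/2}$. For $z\ge0$, therefore,

$$\psi(z)\le\Big(\sum_kk!\,\omega_k^2z^k\Big)^q.$$

We have $\omega_0=1$ and $\omega_1=\mu$. Evaluating the series at $s=\sqrt k$ gives $\omega_k\le e^{3k/2}k^{-k/2}$, so $k!\,\omega_k^2\le e^{3k}$. At $z_0=q^{-1/2}$ we obtain

$$\psi(z_0)\le\big(1+\mu^2z_0+O(1/q)\big)^q=O(1).$$

Hence $\sum_{k\ge4}\kappa_kz^k\le(z/z_0)^4\psi(z_0)=O(q^2z^4)$ for $0\le z\le z_0$.

Take $z_1=d^{-1/2+c}\le z_0$. Then

$$n(\psi(z_1)-1)=O\big(n(\delta^2z_1^2+\delta qz_1^3+q^2z_1^4)\big)=O(d^{-c}),$$

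so $\psi(z_1)^n=1+o(1)$.

All coefficients of $\psi$ are nonnegative. The integrand in (14) is thus at most $\psi(z_1)^n$ when $|\langle v,v'\rangle|\le z_1$, and at most $z_1^{-\Delta}\psi(z_1)^n$ otherwise. By Hoeffding's inequality, the second case has probability at most $2e^{-d^{2c}/2}$. Since $z_1^{-\Delta}\le e^{d^c\ln d}$, it contributes $o(1)$. This proves (13). $\square$
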